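# Analytically Computing the VAE Loss with Many Non-Linear Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

How much non-linearity can a network contain before the loss of a variational auto-encoder on its activations has to be estimated by sampling? Christiano, Matolcsi and Robinson compute this loss deterministically, in time polynomial in the widths and the inverse error. They assume independent features and one non-linear direction, and the number $t$ of encoder parameters per latent appears in their exponent. We keep the fully polynomial running time and relax all three restrictions. The network may contain any number of non-linear blocks of bounded overlap, which covers locally dependent features and full-width convolutional layers. These may be followed by $r$ arbitrarily connected ReLU units, at a cost of a factor $r^{O(r)}$. For smooth saturating encoders, $t$ also leaves the exponent. We show that this last improvement is impossible for general Lipschitz encoders.

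## 1 Introduction

A variational auto-encoder (VAE, [13]) describes a distribution by a prior on latent variables, a decoder and an encoder. Its loss is an expectation over the distribution being described, and is normally estimated from samples. If that distribution consists of the activations of a known network on a known input distribution, the loss is a definite integral, and one can ask for a deterministic algorithm with a guaranteed error.

Christiano, Matolcsi and Robinson [4, Theorem 3.1] give such an algorithm for a layer with one non-linear direction, applied to a sum of independent features and Gaussian noise. They tabulate the joint distribution of $2t+1$ linear forms on a grid, where $t$ is the number of parameters in the encoder of each latent. Among the limitations they point out are the exponent $t$, the independence of the features and the single non-linear direction. Each further direction would add a dimension to their grid, so the method is polynomial only for a bounded number of directions. More recently, Wu et al. [18] have given sample-free estimates for full-width networks. Their theorems assume random weights and polynomial activations, and bound the error on average over the weights.

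We extend the theorem of [4] while keeping its form: a worst-case additive error $\varepsilon$, in time polynomial in the size of the problem and in $1/\varepsilon$. The number of non-linear directions may be as large as the width, provided that they are arranged in blocks each sharing inputs with boundedly many others. In addition, $O(\log X/\log\log X)$ ReLU units may be placed on top with no restriction on their connections, where $X$ is the size of the problem divided by $\varepsilon$. For smooth saturating encoders, $t$ may be equally large. The last two statements already improve on [4] for its own input distribution, with dense weights.

The proof has two parts. We first compute the characteristic function of a sum of blocks at an arbitrary frequency. We then approximate the integrand of the loss by a short sum of complex exponentials.

## 2 Method

We describe the networks and the loss, explain which ideas come from earlier work, and then list our assumptions.

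### 2.1 Problem scenario

In [4], the activations to be modelled are

$$\mathbf x_2=\mathbf A\mathbf x_1+\mathbf w\,\psi(\langle \mathbf A\mathbf x_1,\mathbf v\rangle),\qquad \mathbf x_1=\mathbf B_1\mathbf z_1+\sigma_1\boldsymbol\zeta, \tag{1}$$

where $\mathbf z_1$ has independent coordinates and $\boldsymbol\zeta$ is a standard Gaussian vector. We collect all independent scalar inputs, features and noise alike, in a vector $\boldsymbol\xi$ of *sources*. The map from $\boldsymbol\xi$ to $\mathbf x_2$ then includes both the generation of the input and the layers applied to it.

#### 2.1.1 The Network Architecture

We allow this map to be a *body* followed by a *head*. The body computes a vector

$$\mathbf u=\mathbf W\boldsymbol\xi+\sum_b\boldsymbol\varphi_b(\mathbf U_b\boldsymbol\xi). \tag{2}$$

The matrix $\mathbf W$ may be dense. Each term of the sum is a *block*, and its *support* is the set of non-zero columns of $\mathbf U_b$. Supports may be arbitrarily large. The function $\boldsymbol\varphi_b$ may be a whole subnetwork, and may write to every coordinate of $\mathbf u$.

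The head has $r\ge0$ scalar units

$$h_i=\psi_i(a_i),\qquad a_i\text{ an affine function of }(\mathbf u,h_1,\dots,h_{i-1}), \tag{3}$$

and $\mathbf x_2\in\mathbb R^{n_2}$ is an affine function of $(\mathbf u,h_1,\dots,h_r)$.

### 2.2 The Evidence Lower Bound

The VAE fitted to $\mathbf x_2$ has latents $\mathbf z=(\beta_j)_j$, and its prior, encoder and decoder are

$$P(\mathbf z)=\prod_jP_j(\beta_j),\qquad Q(\mathbf z|\mathbf x)=\prod_jQ_j(\beta_j|\mathbf c_j(\mathbf x)),\qquad P(\mathbf x|\mathbf z)=\mathcal N\Big(\sum_b\mathbf d_b(\mathbf z_{S_b}),\sigma_2^2\mathbf I\Big).$$

Each $\mathbf c_j$ is an affine map to $\mathbb R^t$, with $t\ge1$, and each $S_b$ is a set of latents. A linear decoder is the case where the $S_b$ are singletons and the $\mathbf d_b$ are linear. Put $\kappa_j(\mathbf c)=D_{KL}(Q_j(\cdot|\mathbf c)\,\|\,P_j)$. We call $\kappa_j$ and the maps $\mathbf c\mapsto Q_j(\beta|\mathbf c)$ the *encoder functions*.

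**Definition 2.1.** The *VAE loss* is $\mathcal L=\mathbb E[\ell(\mathbf x_2)]$, where

$$\ell(\mathbf x)=D_{KL}(Q(\cdot|\mathbf x)\,\|\,P)-\mathbb E_{Q(\mathbf z|\mathbf x)}[\log P(\mathbf x|\mathbf z)].$$

By the evidence lower bound [13], $\mathcal L$ is an upper bound for the cross-entropy of the model. Expanding the Gaussian density gives

$$\ell(\mathbf x)=\sum_j\kappa_j(\mathbf c_j(\mathbf x))+\frac{n_2}2\log(2\pi\sigma_2^2)+\frac1{2\sigma_2^2}\Big(\|\mathbf x\|^2-2\sum_b\langle\mathbf x,\mathbb E_Q\mathbf d_b\rangle+\sum_{b,b'}\mathbb E_Q\langle\mathbf d_b,\mathbf d_{b'}\rangle\Big). \tag{4}$$

### 2.3 Relation to Approximate Counting

A head with $r$ ReLU units leads to a counting problem for $r$ halfspaces. The algorithms of Gopalan, Klivans and Meka [9] for such problems have an exponent that grows with $r$. The generators in [3] and [14] handle many halfspaces, but enumerating their seeds takes time exponential in a power of $1/\varepsilon$.

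The body leads to the expectation of a product of local functions. Related deterministic algorithms are known for bounded-width DNF [16], for densities of a fixed subgraph [6], and for products of local observables close to the identity [1]. Here we need an exponent independent of both the number of variables and the number of values each takes, and our factors need not be close to 1. Lemmas 3.4 and 3.5 provide this, and we have not found them in the literature.

Several ideas in the proofs are borrowed.

- Reducing to characteristic functions, and separating the cases of large and small total variance, follows Gopalan, Kane and Meka [8], who treat independent summands. Fourier inversion is used for dependent counting problems in [12].
- The recursion in Lemma 3.5 is a standard polymer argument [5, 11], truncated in the manner of [17].
- Sparse grids are due to Smolyak [15] (see also [2]), and are combined with sampling in [10].
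- Approximating a threshold by averaging over prime moduli goes back to Goldmann, Håstad and Razborov [7].

### 2.4 Assuming bounded overlap

Fix an integer $\Delta\ge1$. The parameters $N,T,p\ge2$ may grow. We assume the following.

1. Each $\mathbf U_b$ has at most $\Delta$ rows, and the support of each block meets the supports of at most $\Delta$ other blocks. Each $S_b$ has at most $\Delta$ elements.
2. All dimensions, the numbers of blocks and decoder terms, and $r$ and $t$ are at most $N$.
3. Each source and each latent takes at most $T$ values, all in $[-T,T]$. All matrix entries and affine coefficients, and $1/\sigma_2$, are at most $T$ in absolute value.
4. The functions $\boldsymbol\varphi_b,\psi_i,\mathbf d_b$, the encoder functions, and the map $\mathbf u\mapsto\mathbf x_2$ are $T$-Lipschitz and have norm at most $T$ at the origin.
5. Each $\psi_i$ is piecewise linear, with at most $p$ pieces and with breakpoints in $[-T,T]$.

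The laws of the sources and the pieces of the $\psi_i$ are given explicitly. We count real arithmetic operations, comparisons, roundings, and evaluations of elementary functions and of the given functions.

Let $\rho(a)=\min(1,\max(0,a))$ be the *ramp* function. Part of our theorem uses one more condition.

**Definition 2.2.** For $V\ge1$, the encoder is *$V$-smooth* if every encoder function has the form $G(\rho(c_1),\dots,\rho(c_t))$, where for each $S\subseteq\{1,\dots,t\}$ the mixed derivative $(\prod_{s\in S}\partial_s)G$ is continuous and bounded by $V$ on $[0,1]^t$.

Some comments on the scope of these assumptions:

a) As in [4], distributions are binned. Our $T$ counts the bins, so it plays the role of their $T/\varepsilon$. By (4), the values of $\ell$ at two source vectors differ by at most $(NT)^{O_\Delta(1)}(1+\|\boldsymbol\xi\|+\|\boldsymbol\xi'\|)\|\boldsymbol\xi-\boldsymbol\xi'\|$. Gaussian or bounded continuous sources can therefore be replaced by polynomially many bins at a cost of $\varepsilon$ in the loss.

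b) The setting (1) is the case of one block, with $\Delta=1$ and $r=0$. A stack of $r$ such layers with ReLU activations is a head.

c) A convolutional network of bounded receptive field, with boundedly many sources at each position, is a body with one block per position. It may have any number of hidden channels, any Lipschitz activations and a dense linear read-out. Any network of bounded depth, fan-in and fan-out on the sources is also a body.

d) Features that are overlapping local functions of the sources are dependent, and their sum along arbitrary dense directions is a body. In particular, the fitted VAE is an admissible input for the next step whenever the $S_b$ have bounded overlap.

e) The exponential family $Q_j(\beta|\mathbf c)\propto P_j(\beta)\exp(\sum_s\rho(c_s)e_s(\beta))$, with $|e_s|\le1$, is $V$-smooth for $V=O(t(2t)^t)$. Indeed, moving each natural parameter by a complex number of modulus at most $1/(2t)$ multiplies the normalizing constant by a number within $e^{1/2}-1<1$ of 1. Cauchy's estimate then gives the bound.

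## 3 Analytic Computation

**Theorem 3.1.** Let $0<\varepsilon<1/2$ and $X=NT/\varepsilon$. Under assumptions 1–5, there is a constant $C$, depending only on $\Delta$, such that $\mathcal L$ can be computed deterministically to additive error $\varepsilon$ in

1. $\big((pr)^r\,X^t\big)^C$ operations in general;
2. $\big((pr)^r\,t^t\,VX\big)^C$ operations if the encoder is $V$-smooth.

Here $(pr)^r=1$ when $r=0$.

**Remark 3.2.** The number of blocks enters only through $N$. For a ReLU head and fixed $t$, the first bound is polynomial in $X$ for all $r=O(\log X/\log\log X)$. For the encoders in (e), the second bound is polynomial when both $r$ and $t$ are of this order.

Below, $C$ may change from line to line. It depends only on $\Delta$, or on the degree $D$ in Lemmas 3.4 and 3.5. Accuracies $\eta$ lie in $(0,1/2)$. We begin with a fact that will be used three times. For $\mathbf l\in\mathbb Z_{\ge0}^k$, write $|\mathbf l|=\sum_vl_v$.

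**Fact 3.3** (Sparse Grids)**.** Suppose that $|a_{\mathbf l}|\le M2^{-\alpha|\mathbf l|}$, where $M\ge1$ and $\alpha>0$. Then $\sum_{|\mathbf l|>L}|a_{\mathbf l}|\le\eta$ for some $L=O_\alpha(k+\log(M/\eta))$. At most $2^{L+k}$ indices have $|\mathbf l|\le L$.

*Proof.* The tail is at most $M2^{-\alpha L/2}(1-2^{-\alpha/2})^{-k}$. The number of indices is $\binom{L+k}k$. □

Let $y_1,\dots,y_k$ be independent variables with given laws, each taking at most $q$ values, and placed at the vertices of a graph of maximum degree at most $D$. Write $\Gamma_i(v)$ for the ball of radius $i$ around $v$. A *local product* is a function $F=\prod_vf_v$, where $f_v$ is complex-valued, depends only on the variables in $\Gamma_1(v)$, and satisfies $|f_v|\le1$.

Put $F_v=\prod_{w\in\Gamma_1(v)}f_w$. This contains every factor involving $y_v$, and depends only on the variables in $\Gamma_2(v)$. Let $\chi=1+D+D^2+D^3+D^4$. Colour the vertices greedily with $\chi$ colours so that distinct vertices at distance at most 4 get different colours. The vertices of any one ball $\Gamma_2(v)$ then have distinct colours, and the balls $\Gamma_2(v)$ around vertices of one colour are disjoint.

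Direct summation computes $\mathbb EF$ in about $q^k$ operations. The first lemma removes $k$ from the exponent of $q$, without assuming any smoothness.

**Lemma 3.4.** The expectation of a local product can be computed to error $\eta$ in $(2^kq/\eta)^C$ operations.

*Proof.* We use an integer $L=O_D(k+\log(1/\eta))$, specified at the end. Let $\mathbb F$ be the smallest field of characteristic two with at least $\max(2^L,2kq/\eta)$ elements. Round each law to one whose probabilities are multiples of $1/|\mathbb F|$. This changes $\mathbb EF$ by at most $kq/|\mathbb F|\le\eta/2$. We may then regard each $y_v$ as uniform on $\mathbb F$.

Fix distinct $\theta_1,\dots,\theta_{2^L}\in\mathbb F$. A *seed* is a choice of $(s_c,s'_c)\in\mathbb F^2$ for each colour $c$. For $v$ of colour $c$ and $0\le l\le L$, let $\mu_{v,l}$ be the empirical measure of the points $s_c+s'_c\theta_i$, $i\le2^l$. Let $\mu_{v,L+1}$ be uniform on $\mathbb F$. Define

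$$\nu_{v,0}=m_{v,0}=\mu_{v,0},\qquad \nu_{v,l}=\mu_{v,l}-\mu_{v,l-1},\qquad m_{v,l}=\tfrac12(\mu_{v,l}+\mu_{v,l-1})\quad(1\le l\le L+1).$$

Each $m_{v,l}$ is a probability measure, and $|\nu_{v,l}|\le2m_{v,l}$. For every seed,

$$\mathbb EF=\sum_{\mathbf l\in\{0,\dots,L+1\}^k}a_{\mathbf l},\qquad a_{\mathbf l}=\int F\,\prod_vd\nu_{v,l_v}.$$

We will find a seed for which $a_{\mathbf l}$ decays exponentially in $|\mathbf l|$. Put

$$e_v(\mathbf l)=\int\Big|\int F_v\,d\nu_{v,l_v}\Big|\prod_{w\in\Gamma_2(v)\setminus\{v\}}dm_{w,l_w},$$

which depends only on the levels $l_w$ with $w\in\Gamma_2(v)$. In $a_{\mathbf l}$, integrate first over the variables of one colour class $K$. Their balls are disjoint, and the factors outside $\prod_{v\in K}F_v$ have modulus at most 1 and do not involve these variables. Hence $|a_{\mathbf l}|\le2^k\prod_{v\in K}e_v(\mathbf l)$. Taking the geometric mean over the $\chi$ classes gives

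$$|a_{\mathbf l}|\le2^k\prod_ve_v(\mathbf l)^{1/\chi}. \tag{5}$$

For a uniformly random seed, the points assigned to $v$ are uniform and pairwise independent. They are also independent of the points assigned to the rest of $\Gamma_2(v)$. An average of a function bounded by 1 over $2^l$ of them has variance at most $2^{-l}$, so $\mathbb E_{\rm seed}\,e_v(\mathbf l)\le3\cdot2^{-l_v/2}$. Set $\alpha=1/(4\chi)$ and

$$\Phi_v=\sum_{(l_w)_{w\in\Gamma_2(v)}}e_v(\mathbf l)\,2^{\,l_v/2-\alpha\sum_{w\in\Gamma_2(v)}l_w}.$$

Then $\mathbb E_{\rm seed}\Phi_v\le C_0:=3(1-2^{-\alpha})^{-\chi}$. There are $|\mathbb F|^{2\chi}$ seeds, and each $\Phi_v$ can be evaluated in $|\mathbb F|^C$ operations. By trying every seed we find one with $\sum_v\Phi_v\le C_0k$. For this seed, $\prod_v\Phi_v\le C_0^k$ by the inequality of arithmetic and geometric means.

Each summand of $\Phi_v$ is at most $\Phi_v$, and each vertex lies in at most $\chi$ of the balls. Therefore

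$$\prod_ve_v(\mathbf l)\le C_0^k\,2^{-|\mathbf l|/2+\alpha\chi|\mathbf l|}=C_0^k\,2^{-|\mathbf l|/4}.$$

By (5), $|a_{\mathbf l}|\le(2C_0)^k2^{-\alpha|\mathbf l|}$. This bound does not involve $L$, so Fact 3.3 supplies an $L$ for which the terms with $|\mathbf l|>L$ contribute at most $\eta/2$. Each of the at most $2^{L+k}$ other terms is a sum over at most $2^L$ points, and we evaluate it directly. □

Lemma 3.4 is polynomial for logarithmically many variables. The next lemma, which is the central one, reduces any number of variables to that case.

**Lemma 3.5.** If $|f_v|=1$ everywhere for all $v$, then the expectation of the local product $F$ can be computed to error $\eta$ in $(kq/\eta)^C$ operations.

*Proof.* **Step 1: Either $\mathbb EF$ is negligible or most factors can be made close to 1.** Let $\mathbb E_v$ denote expectation over $y_v$ alone. Compute the numbers $I_v=1-\mathbb E|\mathbb E_vF_v|^2$ by direct summation. For each colour class $K$, disjointness of the balls gives

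$$|\mathbb EF|\le\prod_{v\in K}\mathbb E|\mathbb E_vF_v|\le\exp\Big(-\frac12\sum_{v\in K}I_v\Big).$$

If $\sum_vI_v>2\chi\log(1/\eta)$, we may output 0. Suppose from now on that this is not so.

For a reference point $y^*$, define

$$g_v(y)=\frac{F(y_1,\dots,y_v,y^*_{v+1},\dots,y^*_k)}{F(y_1,\dots,y_{v-1},y^*_v,\dots,y^*_k)}.$$

Then $|g_v|=1$ and $F(y)=F(y^*)\prod_vg_v(y)$. All factors outside $F_v$ cancel, so $g_v$ involves only the coordinates of $y$ and $y^*$ in $\Gamma_2(v)$.

If $y^*$ is an independent copy of $y$, then $\mathbb E|g_v-1|^2=2I_v$. Fix the coordinates of $y^*$ one at a time, never increasing the conditional expectation of $\sum_v|g_v-1|^2$. Each conditional expectation costs $O(kq^{2\chi})$ evaluations. We obtain a fixed $y^*$ with

$$\sum_v\mathbb E|g_v-1|^2\le4\chi\log(1/\eta). \tag{6}$$

Write $Z(A)=\mathbb E\prod_{v\in A}g_v$, so that $|Z(A)|\le1$. It remains to approximate $Z([k])$.

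Choose $\lambda>0$, depending only on $D$, such that

$$\sum_{s\ge1}(4\chi s+1)(2^{2\chi+1}\lambda)^s\le\tfrac12. \tag{7}$$

Call $v$ *light* if $\mathbb E|g_v-1|^2\le(\lambda/2)^{2\chi}$, and let $H$ be the set of the other vertices. By (6), $|H|\le C\log(1/\eta)$.

For the rest of the proof, two vertices are *linked* if their distance is at most 4, and connectedness refers to links. Write $S^+$ for $S$ together with all vertices linked to it, so that $|S^+|\le\chi|S|$. Unlinked factors $g_v$ involve disjoint sets of variables. A set $S$ of light vertices contains at least $|S|/\chi$ pairwise unlinked ones. Bounding the other factors by 2 gives

$$\mathbb E\prod_{v\in S}|g_v-1|\le\lambda^{|S|}. \tag{8}$$

We also need a count. Given a set $H_0$, there are at most $2^{\chi m}$ sets of size $m$ that contain $H_0$ and have every component meeting $H_0$. To see this, explore such a set breadth-first from $H_0$, recording at each vertex which of its linked vertices belong to the set. This also lists the sets efficiently.

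**Step 2: Computing $Z(A)$ when all vertices of $A$ are light.** Put $w(S)=\mathbb E\prod_{v\in S}(g_v-1)$. Fix $v\in A$, expand $\prod_{v'\in A}(1+(g_{v'}-1))$ over subsets of $A$, and group the subsets containing $v$ by the component of $v$. This gives

$$Z(A)=Z(A\setminus\{v\})+\sum_{\substack{v\in S\subseteq A\\ S\text{ connected}}}w(S)\,Z(A\setminus S^+).$$

We claim that $Z(A)\ne0$ and that $R(A,v)=Z(A)/Z(A\setminus\{v\})$ lies in the disc $|R-1|\le1/2$. Assume this for smaller sets. Removing the vertices of $(A\cap S^+)\setminus\{v\}$ one at a time gives

$$R(A,v)=1+\sum_Sw(S)\prod_iR(A_{S,i},v_{S,i})^{-1}, \tag{9}$$

where each product has at most $\chi|S|$ factors and every $A_{S,i}$ is smaller than $A$. By (8), the count and (7), the sum has modulus at most $\sum_s(2^{2\chi}\lambda)^s\le1/2$. The claim follows by induction.

Define approximations $R_h$ as follows. Put $R_0=1$. For $h\ge1$:

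- keep only the sets with $|S|\le h$ in (9);
- replace each $w(S)$ by an approximation with error at most $\lambda^{|S|}2^{-h}$;
- replace the inner ratios by their approximations $R_{h-|S|}$;
- project the result onto the disc.

We show by induction that $|R_h-R|\le2^{-h}$, the case $h=0$ being clear. Consider a retained set of size $s$. Each true or approximate inverse ratio has modulus at most 2, and corresponding ones differ by at most $4\cdot2^{s-h}$. The error in its term is thus at most

$$(4\chi s+1)\,\lambda^s\,2^{\chi s}\,2^{s-h}.$$

The same expression bounds an omitted term, since then $s>h$. There are at most $2^{\chi s}$ sets of size $s$, so (7) bounds the total by $2^{-h}$. Projection does not increase the error.

The number of recursive calls satisfies $n(h)\le1+\sum_{s=1}^h\chi s2^{\chi s}n(h-s)$, so $n(h)\le C^h$. The function $\prod_{v\in S}((g_v-1)/2)$ is a local product on at most $\chi|S|$ variables, for the graph joining vertices at distance at most 2. Lemma 3.4 therefore supplies each required $w(S)$ in $(2^hq)^C$ operations.

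Finally, $Z(A)$ is a product of at most $k$ ratios, each known to relative error $2^{1-h}$, and $|Z(A)|\le1$. Taking $h=\log_2(k/\eta')+O(1)$ computes it to any error $\eta'$ in $(kq/\eta')^C$ operations.

**Step 3: Restoring the vertices of $H$.** Expand only the light factors over subsets, and group the subsets by their part connected to $H$. This gives

$$Z([k])=\sum_S\mathbb E\Big[\prod_{v\in H}g_v\prod_{v\in S}(g_v-1)\Big]\,Z\big([k]\setminus(H\cup S)^+\big),$$

where $S$ ranges over the sets of light vertices for which every component of $H\cup S$ meets $H$. By (8) and (7), the terms with $|S|=s$ have total modulus at most $2^{\chi(|H|+s)}\lambda^s\le2^{\chi|H|-s}$. We can therefore discard those with $s>C\log(1/\eta)$, at a cost of $\eta/2$.

At most $\eta^{-C}$ terms remain, and both factors of each have modulus at most 1. The first factor involves $O_D(\log(1/\eta))$ variables and is computed by Lemma 3.4. The second is computed by Step 2. It suffices to find each to an error that is a fixed power of $\eta$. □

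We now apply this to the body. Let $\tilde{\mathbf u}$ be obtained from (2) by rounding every product $(\mathbf U_b)_{iv}\xi_v$ towards zero to a multiple of $X^{-C_1}$. The constant $C_1=C_1(\Delta)$ is chosen in the proof of the theorem.

**Lemma 3.6.** For every real vector $\boldsymbol\omega$, the value $\mathbb E\exp(i\langle\boldsymbol\omega,\tilde{\mathbf u}\rangle)$ can be computed to error $\eta$ in $(X/\eta)^C$ operations.

*Proof.* The *type* of a source is the set of blocks whose supports contain it. A type has at most $\Delta+1$ blocks, and a block belongs to at most $2^\Delta$ types. For each type $J$ that occurs, let $y_J$ be the total rounded contribution of its sources to the inputs of the blocks in $J$. These vectors are independent. Each has dimension at most $\Delta(\Delta+1)$, so it lies on a grid with $X^C$ points.

By convolving one source at a time, as in [4], we compute the law of $y_J$. The same convolution with complex weights gives

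$$m_J(y)=\mathbb E\Big[\exp\Big(i\sum_{v\text{ of type }J}(\mathbf W^{\mathsf T}\boldsymbol\omega)_v\,\xi_v\Big)\,\Big|\,y_J=y\Big].$$

The required value is the expectation of

$$\prod_Jm_J(y_J)\prod_b\exp\Big(i\Big\langle\boldsymbol\omega,\boldsymbol\varphi_b\Big(\sum_{J\ni b}y_{J,b}\Big)\Big\rangle\Big).$$

Since $|m_J(y)|\le1$, it is the average of two numbers of modulus 1. Adjoin to $y_J$ an independent fair bit that selects one of them. The expectation is unchanged, and every factor now has modulus 1.

Join two types when they share a block, and assign the factor of each block to one of its types. Blocks with empty support only give constants. We obtain a local product with $D\le(\Delta+1)2^\Delta$, and Lemma 3.5 applies. □

A *cell of order $k$* is a product of at most $k$ ramps of affine functions. The *size* of a linear combination of cells, or of complex exponentials, is the sum of $\max(1,|c|)$ over its coefficients $c$. Size bounds both the number of terms and their total weight, and it is subadditive and submultiplicative.

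**Lemma 3.7.** Let $B\ge2$ be an integer, and let $a_1,\dots,a_k$ be affine functions with $|a_i(\tilde{\mathbf u})|\le2^B$ always. Then $\mathbb E\prod_i\rho(a_i(\tilde{\mathbf u}))$ can be computed to error $\eta$ in $(B^kX/\eta)^C$ operations.

*Proof.* We first approximate one ramp on $[-2^B,2^B]$, to any error $\gamma\in(0,1]$, by an exponential sum of size $(B/\gamma)^{O(1)}$.

The function $\Lambda(a)=\rho(a)-\rho(a/2)$ is a tent supported on $[0,2]$, with slopes $\pm1/2$. For $J=B+\lceil\log_2(2/\gamma)\rceil$ we have

$$\rho(a)=\sum_{j=0}^{J-1}\Lambda(a/2^j)+\rho(a/2^J),$$

and the last term is at most $\gamma/2$. It suffices to approximate $\Lambda$ on the same interval to error $\gamma'=\gamma/(2J)$.

For a prime $P$, let $\Lambda_P(a)=\sum_{m\in\mathbb Z}\Lambda(a-2Pm)$. This differs from $\Lambda(a)$ only if $\lfloor a/2\rfloor$ is a non-zero multiple of $P$. For a given $a$ in our interval, that happens for at most $B$ primes. The average of $\Lambda_P$ over the first $\lceil2B/\gamma'\rceil$ primes is therefore within $\gamma'/2$ of $\Lambda$.

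The Fourier coefficients of $\Lambda_P$ have a closed form, and two integrations by parts bound the $m$th by $P/m^2$ for $m\neq0$. Truncating at $|m|\le\lceil4P/\gamma'\rceil$ costs at most $\gamma'/2$. All the primes used are at most $(B/\gamma)^{O(1)}$, so the size is as claimed.

Let $E_l$ be the approximation with $\gamma=2^{-l}$, and put $E_{-1}=0$. On the interval, $|E_l-E_{l-1}|\le3\cdot2^{-l}$. In the expansion

$$\prod_i\rho(a_i)=\sum_{\mathbf l}\prod_i(E_{l_i}-E_{l_i-1})(a_i),$$

the term with index $\mathbf l$ thus has modulus at most $3^k2^{-|\mathbf l|}$ and size $(B^k2^{|\mathbf l|})^{O(1)}$. By Fact 3.3, the cell is uniformly within $\eta/2$ of an exponential sum in $\tilde{\mathbf u}$ of size $M=(B^k/\eta)^{O(1)}$. Apply Lemma 3.6 to each exponential, with error $\eta/(2M)$. □

With these lemmas in hand, it remains to write the loss in terms of cells.

*Proof of Theorem 3.1.* Let $\tilde{\mathbf x}$ be the output of the head on $\tilde{\mathbf u}$. Both $\mathbf x_2$ and $\tilde{\mathbf x}$ have norm at most $R-1$ for some $R\le X^C$. By (4), $\ell$ is $X^C$-Lipschitz on the ball of radius $R$. These bounds do not depend on $C_1$, so we can choose $C_1$ such that

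$$|\ell(\mathbf x_2)-\ell(\tilde{\mathbf x})|\le\varepsilon/4. \tag{10}$$

**The encoder functions.** Linear interpolation on a grid $c^0<c^1<\cdots$ of mesh $\delta$ can be written as

$$\mathcal If(c)=f(c^0)+\sum_m\big(f(c^{m+1})-f(c^m)\big)\,\rho\big((c-c^m)/\delta\big).$$

A tensor product of $t$ such operators therefore produces a combination of cells of order $t$. We approximate each encoder function by such a combination, to an error $\gamma=X^{-C}$.

In the general case, use mesh $\gamma/(T\sqrt t)$ on a cube containing all $\mathbf c_j(\mathbf x)$ with $\|\mathbf x\|\le R$. The size is $X^{Ct}$.

In the $V$-smooth case, let $\mathcal I_l$ be interpolation on $[0,1]$ with mesh $2^{-l}$, and let $\mathcal I_{-1}=0$. Note that $\mathcal I_lf(c)$ depends only on $\rho(c)$. The value $\mathcal I_0f(c)$ is an average of values of $f$. For $l\ge1$, the value $(\mathcal I_l-\mathcal I_{l-1})f(c)$ is the integral of $f'$ against a measure of total variation at most $3\cdot2^{-l}$. Hence

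$$\Big|\bigotimes_{s=1}^t(\mathcal I_{l_s}-\mathcal I_{l_s-1})G\Big|\le3^tV2^{-|\mathbf l|}.$$

These terms sum to the encoder function, and each has size at most $2^{|\mathbf l|+O(t)}V$. Fact 3.3 gives an approximation of size $(2^tVX)^C$, with all meshes at least $(2^tVX)^{-C}$.

**The function $\ell$.** Write the expectations in (4) as sums over the values of the latents involved. Apart from a known constant, which we set aside, $\ell$ becomes a sum of at most $X^C$ terms with coefficients at most $X^C$. Each term is a product of at most $2\Delta$ encoder functions and at most two coordinates of $\mathbf x$. On the ball, all these factors are bounded by $X^C$, and

$$x_i=2R\,\rho\big((x_i+R)/(2R)\big)-R.$$

With $\gamma$ small enough, we obtain a combination $\hat\ell$ of cells of order $2\Delta t+2$ such that

$$|\hat\ell(\mathbf x)-\ell(\mathbf x)|\le\varepsilon/4\qquad(\|\mathbf x\|\le R). \tag{11}$$

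Its size $M$ is at most $X^{Ct}$ in general, and at most $(2^tVX)^C$ in the smooth case.

**The head.** A *pattern* $\mathbf s=(s_1,\dots,s_r)$ chooses one piece of each $\psi_i$. Replace each $\psi_i$ by the affine extension of its chosen piece. This turns $a_i$, $h_i$ and the output into affine functions $a_i^{\mathbf s}$, $h_i^{\mathbf s}$ and $\mathbf x^{\mathbf s}$ of $\tilde{\mathbf u}$. The function $a_i^{\mathbf s}$ depends only on $s_1,\dots,s_{i-1}$.

If piece $s$ of $\psi_i$ occupies the interval $[b_-,b_+]$, possibly with infinite endpoints, put

$$w_{i,s}(a)=\rho\big((a-b_-)/\tau\big)-\rho\big((a-b_+)/\tau\big),$$

with $\tau>0$ chosen below. These functions are non-negative and sum to 1 over $s$. Where $w_{i,s}$ is positive, the affine extension of piece $s$ is within $2T\tau$ of $\psi_i$. Let $\pi_{\mathbf s}=\prod_iw_{i,s_i}(a_i^{\mathbf s})$. Summing over $s_r$, then over $s_{r-1}$, and so on, shows that $\sum_{\mathbf s}\pi_{\mathbf s}=1$.

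Wherever $\pi_{\mathbf s}>0$, we have

$$|h_i^{\mathbf s}-h_i|\le2T\tau+T^2\sum_{j<i}|h_j^{\mathbf s}-h_j|,$$

and so $\|\mathbf x^{\mathbf s}-\tilde{\mathbf x}\|\le\tau X^{C(r+1)}$. Choose $\tau=X^{-C(r+1)}$, with a larger constant, so that at such points $\|\mathbf x^{\mathbf s}\|\le R$ and $|\ell(\mathbf x^{\mathbf s})-\ell(\tilde{\mathbf x})|\le\varepsilon/4$. Together with (10) and (11), this gives

$$\Big|\ell(\mathbf x_2)-\sum_{\mathbf s}\pi_{\mathbf s}\,\hat\ell(\mathbf x^{\mathbf s})\Big|\le\frac{3\varepsilon}4. \tag{12}$$

**The expectation.** The sum in (12) is a combination of cells in $\tilde{\mathbf u}$, of order $k=r+2\Delta t+2$ and size at most $M'=(2p)^rM$. Let $Y=X$ in the general case and $Y=VX$ in the smooth case. All arguments of ramps are bounded by $2^B$ for some $B\le C(r+t)\log Y$.

Apply Lemma 3.7 to each cell with error $\varepsilon/(4M')$. This determines $\mathcal L$ to error $\varepsilon$ in $(B^kM'X)^C$ operations, which also covers the construction of the cells. Since $(\log Y)^k\le k!\,Y$ and $(r+t)^{r+t}\le2^{r+t}r^rt^t$, we have

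$$B^k\le\big((2r)^r\,t^t\,Y\big)^C.$$

Substituting the two bounds for $M$, and using $t^t\le X^t$ in the general case, proves both parts. □

We end with two limits on further improvement.

**Proposition 3.8.**

1. If the encoder functions are only assumed Lipschitz and are accessed by evaluation, then for each fixed $t$ a deterministic algorithm needs $\Omega_t(X^{t/3})$ evaluations in the worst case. This holds even with no blocks and $r=0$.
2. Suppose that a deterministic algorithm for $t=1$ ran in time polynomial in $X$, either for unrestricted $r$ with $p=3$, or for unrestricted $\Delta$ with $r=1$ and $p=3$. Then the acceptance probability of a depth-two threshold circuit with polynomially bounded integer weights could be found to error $\varepsilon$, deterministically, in a number of operations polynomial in its size and in $1/\varepsilon$.

*Proof.* For the first part, let $T\ge 2$ be an integer and let $\mathbf x_2=\boldsymbol\xi$ be uniform on the grid $\{0,1/T,\dots,(T-1)/T\}^t$. Use one binary latent with uniform prior, a decoder with mean zero, and $Q(1|\mathbf x)=1/2+w(\mathbf x)$. Put $\varepsilon=1/(9T^2)$, so that $X=O_t(T^3)$.

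Suppose that the algorithm evaluates fewer than $T^t/2$ points when $w=0$. Replace $w$ by the minimum of $1/(2T)$ and the $\ell_\infty$ distance to those points. The assumptions still hold, and the algorithm receives the same answers. But now $w=1/(2T)$ on at least half of the grid. By Pinsker's inequality the loss has risen by at least $1/(4T^2)>2\varepsilon$, so one of the two outputs is wrong.

For the second part, take the sources to be uniform bits. On binary inputs, a threshold gate with integer weights is a ramp of an integer affine function. We may put all gates in the head, or make the bottom gates blocks and the top gate the head. Let $\mathbf x_2$ be the output bit, let the encoder equal the prior, and take a decoder with mean zero and $\sigma_2=1$. Then $\mathcal L=\frac12\log(2\pi)+\frac12\Pr[\text{accept}]$. □

## 4 Conclusion

The VAE loss can be computed in deterministic, fully polynomial time for any number of non-linear blocks of bounded overlap. Densely connected ReLU units on top of these blocks, and the parameters of a smooth saturating encoder, affect the running time through a separate factor and leave the exponent of $1/\varepsilon$ unchanged. The main tool is an algorithm for products of local phases whose exponent depends only on the degree of the dependency graph.

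## 5 Discussion

Several restrictions remain.

1. The constant $C(\Delta)$ is large and grows quickly with $\Delta$. For one non-linear direction and small $t$, the algorithm of [4] is the faster one. Our improvement is to the class of models that can be handled in polynomial time.
2. Dense layers of full width are not covered. By Proposition 3.8, covering them would give fully polynomial deterministic approximate counting for depth-two threshold circuits. We know of no such algorithm; see [14] for recent partial results.
3. The factor $r^{O(r)}$ comes from the $B$ scales needed to represent each ramp. We do not know whether it can be reduced to $2^{O(r)}$, which would allow $r=O(\log X)$.
4. Like the theorem of [4], ours evaluates the loss to an additive error. It does not find a global minimizer, close the gap between the loss and the cross-entropy, or give relative accuracy for very rare events.
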